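# Two-Sided Error Estimates for a Proximal Algorithm for Strongly Monotone Equilibrium Problems over the Fixed Point Set of a Nonexpansive Semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hai and Thuy proved weak convergence of an algorithm that alternates the mean of a nonexpansive semigroup over $[0,s_n]$ with a proximal step of size $\lambda_n$. We study it for strongly monotone bifunctions that are convex and lower semicontinuous in the second variable and satisfy Mastroeni's Lipschitz-type condition, which is weaker than theirs. We prove strong convergence and estimate the error from above and from below, assuming of the semigroup only that it has a fixed point. Let $\lambda_n$ and $s_n$ be proportional to $n^{-a}$ and $n^{\delta}$, with $0<a<1$ and $a+\delta>0$. Then the $n$-th iterate lies within $O(n^{-\min\{a/2,1-a\}})$ of the solution of the problem penalized by the generator with weight $s_n/(2\lambda_n)$. For $\delta>0$, no larger exponent holds uniformly over semigroups. For the same parameters and every problem whose constraint is active, we also find the exact order of the averaged gap. Converse and saturation results follow.

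**Keywords:** equilibrium problem, nonexpansive semigroup, strong convergence, rate of convergence, converse theorem, saturation.

**AMS Subject Classification:** 47H05; 47H20; 47J25; 65K10; 90C33.

## 1 Introduction

Let $H\neq\{0\}$ be a real Hilbert space, let $f:H\times H\to\mathbb R$ vanish on the diagonal, and let $\{T(t)\}_{t\ge0}$ be a nonexpansive semigroup on $H$ whose set $\Omega$ of common fixed points is nonempty. We are concerned with the problem

$$\text{find } x^*\in\Omega \text{ such that } f(x^*,y)\ge0\quad\forall y\in\Omega. \tag{1.1}$$

For a single nonexpansive mapping, methods were given by Iiduka and Yamada [12] and by Hai [10]. For a semigroup, Hai and Thuy [11] proposed the iteration $x^{n+1}=U_{\lambda_n}M_{s_n}x^n$, where

$$M_sx:=\frac1s\int_0^sT(t)x\,dt,\qquad U_\lambda y:=\operatorname{argmin}\Big\{\lambda f(y,u)+\frac12\|u-y\|^2:u\in H\Big\}.$$

They assume that $f$ is strongly monotone, convex and lower semicontinuous in the second variable, and weakly upper semicontinuous in the first. They also assume a bound on $f(x,y)/\|x-y\|$ on bounded sets and a special Lipschitz-type condition that makes $U_\lambda$ contractive. Their parameters satisfy

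$$\lambda_n\downarrow0,\quad \sum\lambda_n=\infty,\quad s_n\uparrow\infty,\quad \frac{\lambda_{n-1}-\lambda_n}{\lambda_n^2}\to0,\quad\frac{s_n-s_{n-1}}{s_n\lambda_n^2}\to0. \tag{1.2}$$

The conclusion of [11, Theorem 2] is $x^n\rightharpoonup x^*$.

For special bifunctions more is known. Strongly convergent methods for semigroups were given by Shimizu and Takahashi [16] for the nearest fixed point and by Yang et al. [18] for variational inequalities. Rates have been obtained for related problems under regularity of the constraint. Barros et al. [4] bound the norm error of Halpern's iteration under a Hölder error bound, and Cortild et al. [9] use weak sharpness to bound the negative part of the optimality gap in hierarchical variational inequalities. These are worst-case guarantees for a class of problems. Without regularity, guarantees of this kind can be impossible even for smooth bilevel minimization; see Zhang et al. [19].

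We ask instead how fast the algorithm of [11] converges on a *given* problem. The answer involves the curve $z(t)$ obtained by penalizing the constraint with $t$ times the generator of the semigroup. Put $t_n:=s_n/(2\lambda_n)$. Under Assumption 4.1 below, which is weaker than the hypotheses of [11, Theorem 2], we prove the following.

1. The convergence is strong under (1.2) (Theorem 1). It remains strong if only $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $s_n\to\infty$ (Proposition 4).

2. For $\lambda_n=\lambda_1n^{-a}$ and $s_n=s_1n^\delta$, with $0<a<1$ and $a+\delta>0$,
$$x^n=z(t_n)+O\big(n^{-\min\{a/2,\,1-a\}}\big)$$
(Corollary 1). This gives the leading term of the error whenever $\|z(t_n)-x^*\|$ dominates the remainder.

3. For the same parameters, unless $x^*$ already solves the equilibrium problem on all of $H$,
$$-\frac1n\sum_{k=1}^nf(x^*,x^{k+1})\asymp\lambda_n-\frac1n\sum_{k=1}^nf(x^*,z(t_k)),$$
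and $\|x^n-x^*\|^2$ is at most a constant times the right-hand side (Theorem 2).

Items 2 and 3 are the main contribution. They need no error bound, and we are not aware of earlier versions of them for nonlinear semigroups, even when $f(x,y)=\langle x-u,y-x\rangle$.

Comparing an iteration with a regularization path is an idea of Bruck [8] and Bakushinskii and Polyak [3]. The proof in [11] also uses it, with the fixed points of $U_{\lambda_n}M_{s_n}$ as the path. Our path does not depend on the algorithm, and is of the kind underlying penalty methods such as [1]. Qualitative links between a semigroup and the resolvents of its generator go back to Brezis and Pazy [7], and the ratio of step size to time appears in Suzuki's implicit scheme [17]. Converse and saturation theorems are classical for linear Tikhonov regularization [15].

Section 2 collects background material. Section 3 contains one inequality for each half of the iteration. The convergence results are proved in Section 4, and Section 5 gives examples.

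## 2 Preliminaries

We write $\alpha_n\asymp\beta_n$ if $C^{-1}\beta_n\le\alpha_n\le C\beta_n$ for some $C>0$ and all large $n$. A *nonexpansive semigroup* is a family of nonexpansive mappings $T(t):H\to H$, $t\geq 0$, with $T(0)=I$, $T(t+s)=T(t)T(s)$, and $t\mapsto T(t)x$ continuous for each $x$.

**Definition 1.** A bifunction $f$ with $f(x,x)=0$ is

1. *$\gamma$-strongly monotone*, where $\gamma>0$, if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y$;
2. *of Lipschitz type in the sense of Mastroeni* [13] if, for some $c>0$,
$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2\quad\forall x,y,z. \tag{2.1}$$

If both properties hold, the choice $z=x$ gives $\gamma\le2c$. Either form of the Lipschitz-type condition in [11, Definition 3], with constant $L$, yields
$$f(x,z)-f(x,y)-f(y,z)\le L\|x-y\|\|y-z\|,$$
and hence (2.1) with $c=L/2$.

We use three standard lemmas.

**Lemma 1.** [5, Chapters 21, 23, 25]

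(i) *A maximal monotone operator with domain $H$ is locally bounded, and its sum with any maximal monotone operator is maximal monotone.*

(ii) *A maximal monotone operator that is strongly monotone has exactly one zero.*

(iii) *If $A$ is maximal monotone and has a zero, then $J_tx:=(I+tA)^{-1}x$ converges strongly, as $t\to\infty$, to the projection of $x$ onto $A^{-1}(0)$.*

**Lemma 2.** [6, Théorème 4.1 and Proposition 3.6] *Every nonexpansive semigroup on $H$ is the flow of $\dot x\in-Ax$ for a unique densely defined maximal monotone operator $A$, which we call its generator. One has $\Omega=A^{-1}(0)$, and for $w\in Av$, $x\in H$, $t\ge0$,*
$$\|T(t)x-v\|^2\le\|x-v\|^2-2\int_0^t\langle w,T(\tau)x-v\rangle\,d\tau. \tag{2.2}$$

**Lemma 3.** *If real sequences satisfy $\alpha_{n+1}\le(1-\mu_n)\alpha_n+\mu_n\beta_n$ for large $n$, with $\mu_n\in[0,1]$ and $\sum\mu_n=\infty$, then $\limsup\alpha_n\le\limsup\beta_n$.*

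For the remainder of this section and in Section 3, $f$ vanishes on the diagonal, is $\gamma$-strongly monotone and satisfies (2.1), and each $f(x,\cdot)$ is convex and lower semicontinuous. Being finite, $f(x,\cdot)$ is then continuous and subdifferentiable. Set
$$Bx:=\partial f(x,\cdot)(x)=\{b: f(x,y)\ge\langle b,y-x\rangle\ \ \forall y\in H\}.$$

**Proposition 1.** *The operator $B$ has domain $H$ and is $\gamma$-strongly monotone and maximal monotone.*

*Proof.* For $b\in Bx$ and $b'\in By$ we have
$$\langle b-b',y-x\rangle\le f(x,y)+f(y,x)\le-\gamma\|x-y\|^2 .$$
To prove maximality, let $(y,b)$ be monotonically related to the graph of $B$. Take $q\in H$, $x=y+\tau(q-y)$ with $0<\tau<1$, and $b'\in Bx$. Then
$$(1-\tau)\langle b,q-y\rangle\le\langle b',q-x\rangle\le f(x,q)\le-f(y,x)+f(y,q)+c\|x-y\|^2+c\|y-q\|^2 .$$
Letting $\tau\to0$ gives $\langle b,q-y\rangle\le f(y,q)+c\|y-q\|^2$. Replace $q$ by $y+\sigma(q-y)$, use convexity, divide by $\sigma$ and let $\sigma\downarrow0$. This shows that $b\in By$. □

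## 3 Estimates for the proximal mapping and the mean

Under (2.1) the mapping $U_\lambda$ need not be Lipschitz continuous (Example 1). The next inequality replaces contractivity. Its proof follows the quasi-contraction argument of Muu and Le [14, Theorem 1], except that we test at a point close to $U_\lambda y$, so that $c$ need not be smaller than $\gamma$. Put $\bar\lambda:=\gamma/(16c^2)$.

**Proposition 2.** *Let $0<\lambda\le\bar\lambda$, $y\in H$ and $u=U_\lambda y$. For every $p\in H$,*
$$\big(1+\tfrac32\gamma\lambda\big)\|u-p\|^2\le\|y-p\|^2-\tfrac12\|y-u\|^2-2\lambda f(p,u). \tag{3.1}$$

*Proof.* We have $(y-u)/\lambda\in\partial f(y,\cdot)(u)$. With (2.1), this gives for all $q$
$$\tfrac1\lambda\langle y-u,q-u\rangle\le f(y,q)-f(y,u)\le f(u,q)+c\|y-u\|^2+c\|u-q\|^2. \tag{3.2}$$
Choose $q=u+\sigma(p-u)$ with $\sigma=\gamma/(4c)\le1/2$. Then
$$f(u,q)\le\sigma f(u,p)\le-\sigma f(p,u)-\sigma\gamma\|u-p\|^2 .$$
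Multiplying (3.2) by $2\lambda/\sigma$, we obtain
$$2\langle y-u,p-u\rangle\le-2\lambda f(p,u)-\tfrac32\gamma\lambda\|u-p\|^2+\frac{8c^2\lambda}{\gamma}\|y-u\|^2 .$$
The left-hand side equals $\|y-u\|^2+\|u-p\|^2-\|y-p\|^2$, and $8c^2\lambda/\gamma\le1/2$. □

Discarding the left-hand side of (2.2) gives the inequality
$$2s\langle w,M_sx-v\rangle\le\|x-v\|^2\qquad(w\in Av), \tag{3.3}$$
familiar from nonlinear ergodic theory; cf. [2]. We need a finer one, which retains the variance of the orbit.

**Proposition 3.** *Let $s>0$, $x\in H$, $y=M_sx$ and $w\in Av$. Then*
$$\|y-v\|^2+s\langle w,y-v\rangle\le\|x-v\|^2+\frac{s^2}{12}\|w\|^2. \tag{3.4}$$

*Proof.* Put $h(\tau)=T(\tau)x-y$, so that $\int_0^sh=0$. Averaging (2.2) over $t\in[0,s]$ gives
$$\|y-v\|^2+\frac1s\int_0^s\|h(\tau)\|^2d\tau\le\|x-v\|^2-s\langle w,y-v\rangle-\frac2s\int_0^s(s-\tau)\langle w,h(\tau)\rangle\,d\tau .$$
Since $h$ has mean zero, $s-\tau$ may be replaced by $s/2-\tau$ in the last integral. Now use
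$$-2(s/2-\tau)\langle w,h(\tau)\rangle\le\|h(\tau)\|^2+(s/2-\tau)^2\|w\|^2$$
and $\frac1s\int_0^s(s/2-\tau)^2d\tau=s^2/12$. □

The point $y=J_{s/2}x$ satisfies (3.4) without the last term. In this sense the mean over $[0,s]$ acts like the resolvent with parameter $s/2$, which explains the factor $2$ in $t_n$.

## 4 Error of the algorithm for the equilibrium problem over fixed point sets

**Assumption 4.1.**

**(A1)** *$f$ vanishes on the diagonal, is $\gamma$-strongly monotone and satisfies (2.1).*

**(A2)** *$f(x,\cdot)$ is convex and lower semicontinuous for each $x\in H$.*

**(A3)** *$\Omega\ne\emptyset$.*

Let $N_\Omega$ be the normal cone operator of the closed convex set $\Omega$. By Lemma 1 and Proposition 1, $B+N_\Omega$ has a zero $x^*$. Fix $g\in Bx^*$ with $-g\in N_\Omega(x^*)$. Then $f(x^*,y)\ge\langle g,y-x^*\rangle\ge0$ on $\Omega$, so $x^*$ solves (1.1). Strong monotonicity excludes a second solution. We call the constraint *active* if $f(x^*,q)<0$ for some $q\in H$.

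**Algorithm 1** (Hai and Thuy [11]).

**Step 0.** Take $x^1\in H$ and positive sequences $\{\lambda_n\}$, $\{s_n\}$. Let $n=1$.

**Step 1.** Compute $y^n=M_{s_n}x^n$ and $x^{n+1}=U_{\lambda_n}y^n$.

**Step 2.** Increase $n$ by one and repeat Step 1.

For $t>0$, let $z(t)$ be the unique zero of $B+tA$, and choose $b(t)$ with
$$b(t)\in Bz(t),\qquad -b(t)/t\in Az(t).$$
We use the notation
$$\varphi:=f(x^*,\cdot),\qquad \kappa(t):=-\varphi(z(t)),\qquad \rho(t):=\|J_{t/\gamma}(x^*-g/\gamma)-x^*\|,$$
$$t_n:=\frac{s_n}{2\lambda_n},\qquad d_n:=\|x^n-x^*\|.$$
The projection of $x^*-g/\gamma$ onto $\Omega$ is $x^*$, so $\rho(t)\to0$ as $t\to\infty$ by Lemma 1(iii). Note also that $\|y^n-x^*\|\le d_n$.

**Lemma 4.** *Under Assumption 4.1 the following hold for all $t,t'>0$.*

(i) *$\|b(t)\|\le G$, where $G$ depends only on $f$ and on one arbitrarily chosen point of $\Omega$.*

(ii) *$\|z(t')-z(t)\|\le(G/\gamma)\,|t'/t-1|$.*

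(iii) *$z(t)\to x^*$ as $t\to\infty$. Suppose in addition that, for some $\ell\geq 0$,*
$$\|b-g\|\le\ell\|x-x^*\|\quad\text{for all $x$ near $x^*$ and all } b\in Bx. \tag{4.1}$$
*Then $(1+\ell/\gamma)^{-1}\rho(t)\le\|z(t)-x^*\|\le(1+\ell/\gamma)\rho(t)$ for large $t$.*

(iv) *$\gamma\|z(t)-x^*\|^2\le\kappa(t)\le\|g\|\|z(t)-x^*\|$. In particular $\kappa$ is nonnegative, bounded, and tends to $0$.*

(v) *For each $\varepsilon>0$ there is $C_\varepsilon>0$, independent of $t$, such that*
$$\langle b(t),u-z(t)\rangle\le\varphi(u)+C_\varepsilon\kappa(t)+\varepsilon\|u-z(t)\|^2\quad\forall u\in H. \tag{4.2}$$

(vi) *There is $C$ such that $\kappa(t')\le C\kappa(t)$ whenever $t'\ge t$.*

*Proof.* Write $z,b,z',b'$ for the values at $t$ and $t'$.

(i) Let $p\in\Omega$, and choose $r,N>0$ so that $B$ is bounded by $N$ on the closed ball of radius $r$ about $p$. Since $0\in Ap$, monotonicity of $A$ gives $\langle b,z-p\rangle\le0$. Strong monotonicity of $B$ then gives $\|z-p\|\le N/\gamma$. For $\|h\|\le r$ and $b_h\in B(p+h)$,
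$$\langle b,h\rangle\le\langle b,z-p\rangle-\langle b_h,z-p-h\rangle\le N(N/\gamma+r).$$
So $G=N(1+N/(\gamma r))$ works.

(ii) Monotonicity of $A$ gives $\langle b'-(t'/t)b,z'-z\rangle\le0$. Hence
$$\gamma\|z'-z\|^2\le\langle b'-b,z'-z\rangle\le(t'/t-1)\langle b,z'-z\rangle, \tag{4.3}$$
and (ii) follows from (i).

(iii) Let $v=J_{t/\gamma}(x^*-g/\gamma)$, so that $-(g+\gamma(v-x^*))/t\in Av$. Monotonicity of $A$ gives $\langle g+\gamma(v-x^*)-b,z-v\rangle\ge0$. Put $e=\|z-x^*\|$. Expanding and using $\langle b-g,z-x^*\rangle\ge\gamma e^2$, we get
$$\gamma e^2+\gamma\rho(t)^2\le\rho(t)\big(\|b-g\|+\gamma e\big).$$
As $b$ and $e$ are bounded, $e\to0$. Under (4.1) the right-hand side is at most $(\ell+\gamma)\rho(t)e$ for large $t$, which yields both bounds.

(iv) We have $f(z,x^*)\ge\langle b,x^*-z\rangle\ge0$, so $\kappa(t)\ge f(z,x^*)+\gamma e^2\ge\gamma e^2$. Also $\varphi(z)\ge\langle g,z-x^*\rangle$.

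(v) Let $q=z+\sigma(u-z)$ with $0<\sigma\le1$. Apply (2.1) to $(x^*,q,z)$. Since $\varphi$ is convex and $f(q,z)\le-f(z,q)\le-\sigma\langle b,u-z\rangle$,
$$\varphi(z)\le(1-\sigma)\varphi(z)+\sigma\varphi(u)-\sigma\langle b,u-z\rangle+2c\|z-x^*\|^2+3c\sigma^2\|u-z\|^2 .$$
Divide by $\sigma$, use (iv), and choose $\sigma$ with $3c\sigma\le\varepsilon$.

(vi) For $t'>t$, (4.3) shows that $\langle b,z'-z\rangle\ge0$. By (4.2) with $u=z'$ and $\varepsilon=\gamma/4$, and by (iv),
$$\kappa(t')\le C_{\gamma/4}\,\kappa(t)+\tfrac12\big(\kappa(t)+\kappa(t')\big).\qquad\square$$

The next lemma compares one iteration with any point of the segment $[x^*,z(t)]$.

**Lemma 5.** *Let Assumption 4.1 hold, and let $\lambda_k\le\bar\lambda$, $t>0$, $\theta\in[0,1]$. Put $\omega_k=t_k/t$ and $p=x^*+\theta(z(t)-x^*)$. Then*
$$\begin{aligned}\big(1+\tfrac32\gamma\lambda_k\big)\|x^{k+1}-p\|^2\le{}&\|x^k-p\|^2+3G^2\omega_k^2\lambda_k^2\\&+2\lambda_k\big[\theta\omega_k\langle b(t),x^{k+1}-z(t)\rangle-f(p,x^{k+1})\big].\end{aligned} \tag{4.4}$$

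*Proof.* Write $z=z(t)$ and $b=b(t)$. Apply (3.4) with $v=z$ and $w=-b/t$. Since $s_kw=-2\lambda_k\omega_kb$,
$$\|y^k-z\|^2\le\|x^k-z\|^2+2\lambda_k\omega_k\langle b,y^k-z\rangle+\tfrac13G^2\omega_k^2\lambda_k^2 .$$
Multiply by $\theta$ and add $(1-\theta)\|y^k-x^*\|^2\le(1-\theta)\|x^k-x^*\|^2$. The function $\theta\|\cdot-z\|^2+(1-\theta)\|\cdot-x^*\|^2$ differs from $\|\cdot-p\|^2$ by a constant, so
$$\|y^k-p\|^2\le\|x^k-p\|^2+2\lambda_k\theta\omega_k\langle b,y^k-z\rangle+\tfrac13G^2\omega_k^2\lambda_k^2 .$$
Insert this into (3.1) and use
$$2\lambda_k\theta\omega_k\langle b,y^k-x^{k+1}\rangle-\tfrac12\|y^k-x^{k+1}\|^2\le2G^2\omega_k^2\lambda_k^2.\qquad\square$$

We first use this lemma with $t=t_n$.

**Theorem 1.** *Let Assumption 4.1 hold and let $\{x^n\}$ be generated by Algorithm 1. Put*
$$r_n:=\|x^n-z(t_n)\|,\qquad \eta_n:=\frac{|t_{n+1}-t_n|}{\lambda_nt_{n+1}} .$$
*Whenever $\lambda_n\le\bar\lambda$,*
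$$r_{n+1}^2\le\Big(1-\frac{\gamma\lambda_n}3\Big)r_n^2+3G^2\lambda_n\Big(\lambda_n+\frac{\eta_n^2}{\gamma^3}\Big). \tag{4.5}$$
*If $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\eta_n\to0$, then $r_n\to0$. If moreover $t_n\to\infty$, then $x^n\to x^*$ strongly. These four conditions follow from (1.2).*

*Proof.* Take $k=n$, $t=t_n$ and $\theta=1$ in (4.4). The bracket is nonpositive because $b(t_n)\in Bz(t_n)$. With $h=\gamma\lambda_n\le1/4$ we get
$$(1+h)\|x^{n+1}-z(t_n)\|^2\le r_n^2+3G^2\lambda_n^2 .$$
By Lemma 4(ii), $\|z(t_n)-z(t_{n+1})\|\le G\lambda_n\eta_n/\gamma$. Therefore
$$r_{n+1}^2\le\frac{1+h/2}{1+h}\big(r_n^2+3G^2\lambda_n^2\big)+\Big(1+\frac2h\Big)\frac{G^2\lambda_n^2\eta_n^2}{\gamma^2}.$$
Since $(1+h/2)/(1+h)\le1-h/3$ and $1+2/h\le3/h$, this proves (4.5). The convergence statements follow from Lemmas 3 and 4(iii). Finally, under (1.2) we have $t_n\uparrow\infty$ and
$$\eta_n=\frac1{\lambda_n}\Big(1-\frac{s_n}{s_{n+1}}\frac{\lambda_{n+1}}{\lambda_n}\Big)\le\frac{s_{n+1}-s_n}{s_{n+1}\lambda_{n+1}}+\frac{\lambda_n-\lambda_{n+1}}{\lambda_{n+1}^2}\to0.\qquad\square$$

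If only convergence is wanted, the parameters need not vary slowly. This extends to Assumption 4.1 a fact known for the nearest fixed point [16].

**Proposition 4.** *Under Assumption 4.1, $x^n\to x^*$ strongly whenever $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $s_n\to\infty$.*

*Proof.* Fix $t>0$ and write $z=z(t)$, $b=b(t)$. By (3.3),
$$-2\lambda_n\langle b,x^{n+1}-z\rangle-\tfrac12\|y^n-x^{n+1}\|^2\le\lambda_n\frac t{s_n}\|x^n-z\|^2+2G^2\lambda_n^2 .$$
Combine this with (3.1) for $p=x^*$, with (4.2) for $\varepsilon=\gamma/8$, and with $\|x^j-z\|^2\le2d_j^2+2\kappa(t)/\gamma$. Once $t/s_n\le\gamma/4$ and $\lambda_n\le\bar\lambda$, we obtain
$$(1+\gamma\lambda_n)d_{n+1}^2\le(1+\gamma\lambda_n/2)d_n^2+\lambda_n\big(C\kappa(t)+2G^2\lambda_n\big),$$
where $C=2C_{\gamma/8}+1$. Lemma 3 gives $\limsup d_n^2\le3C\kappa(t)/\gamma$. Now let $t\to\infty$. □

From here on we take
$$\lambda_n=\lambda_1n^{-a},\qquad s_n=s_1n^{\delta},\qquad 0<a<1,\quad a+\delta>0, \tag{4.6}$$
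so that $t_n=t_1n^{a+\delta}$. The choices suggested in [11, Remark 1] correspond to $a<1/2$ and $\delta>0$.

**Corollary 1.** *Let Assumption 4.1 and (4.6) hold, and put $\nu:=\min\{a/2,1-a\}$.*

(a) *$\|x^n-z(t_n)\|\le Cn^{-\nu}$. If $\lambda_1\le\bar\lambda$, then for given $f$, $x^1$ and parameters, one constant $C$ serves all semigroups that fix a given point.*

(b) *If $n^\nu\|z(t_n)-x^*\|\to\infty$, then $\|x^n-x^*\|/\|z(t_n)-x^*\|\to1$.*

(c) *For $0<r\le\nu$,*
$$\|x^n-x^*\|=O(n^{-r})\iff\|z(t)-x^*\|=O\big(t^{-r/(a+\delta)}\big)\ \text{ as } t\to\infty .$$
*Under (4.1), both are equivalent to $\rho(t)=O(t^{-r/(a+\delta)})$.*

*Proof.* Here $\eta_n=O(n^{a-1})$ and $(1+1/n)^{2\nu}=1+o(\lambda_n)$. By (4.5), the numbers $\alpha_n=n^{2\nu}r_n^2$ satisfy $\alpha_{n+1}\le(1-\gamma\lambda_n/4)\alpha_n+C'\lambda_n$ for large $n$, so they are bounded. If $\lambda_1\le\bar\lambda$, then (4.5) holds from $n=1$, and the proof of Lemma 4(i) bounds $G$ and $r_1$ in terms of $f$, $x^1$ and the given point. This proves (a), and (b) follows.

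For (c), use (a) together with $\|z(t)-z(t_n)\|=O(1/n)$ for $t_n\le t\le t_{n+1}$, which follows from Lemma 4(ii). The last assertion follows from Lemma 4(iii). □

The remainder in Corollary 1 can exceed $\|z(t_n)-x^*\|$ (Example 3). For the averaged gap, on the other hand, the upper and lower bounds match. We obtain them by using Lemma 5 with $t$ smaller than $t_k$ and with $t$ larger than $t_k$, respectively.

**Theorem 2.** *Let Assumption 4.1 and (4.6) hold. Put*
$$\Gamma_n:=-\frac1n\sum_{k=1}^nf(x^*,x^{k+1}),\qquad E_n:=\lambda_n+\frac1n\sum_{k=1}^n\kappa(t_k).$$

(a) *If the constraint is active, then $\Gamma_n\asymp E_n$ and $\|x^n-x^*\|^2=O(E_n)$.*

(b) *Otherwise $\|x^n-x^*\|=O\big(\exp(-\mu n^{1-a})\big)$ for some $\mu>0$.*

*Proof.* In case (b) we have $\varphi\ge0$, so (3.1) gives $(1+\frac32\gamma\lambda_n)d_{n+1}^2\le d_n^2$ for large $n$. The assertion follows.

Suppose that the constraint is active. Below, $C$ denotes constants that may depend on the problem and the parameters but not on any index. The letter $m$ always denotes a power of two. Set
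$$\Delta_k:=-\varphi(x^{k+1}),\qquad R_n:=\sum_{k\le n}\Delta_k,\qquad S_n:=\sum_{k\le n}\big(\lambda_k+\kappa(t_k)\big).$$
Then $R_n=n\Gamma_n$, $S_n\asymp nE_n$ and $S_n\to\infty$. By Theorem 1, $x^k\to x^*$, and hence $y^k\to x^*$.

For each fixed $h>0$,
$$S_n\asymp\sum_{m\le n}m\big(\lambda_m+\kappa(ht_m)\big). \tag{4.7}$$
For $h=1$ this is Cauchy condensation, which applies by Lemma 4(vi). Given $h,h'>0$, choose $j\in\mathbb N$ with $2^{j(a+\delta)}h\ge h'$. Then $\kappa(ht_m)\le C\kappa(h't_{m/2^j})$ for $m\ge2^j$. So the sum for $h$ is at most a constant times the sum for $h'$, and (4.7) follows.

Since $k\lambda_k\to\infty$, for large $k$ we have $\lambda_k\le\bar\lambda$ and $\lambda_k/\lambda_{k+1}\le1+\gamma\lambda_k/2$. Dividing (3.1), with $p=x^*$, by $\lambda_k$ then gives
$$\frac{d_{k+1}^2}{\lambda_{k+1}}+\gamma d_{k+1}^2+\frac{\|y^k-x^{k+1}\|^2}{2\lambda_k}\le\frac{d_k^2}{\lambda_k}+2\Delta_k. \tag{4.8}$$

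**Claim 1.** *For large $n$, $\sum_{k\le n}(d_{k+1}^2+\lambda_k)\le CR_n$.*

Take $q$ with $\varphi(q)<0$. After moving $q$ towards $x^*$ we may assume, by convexity, that $\varphi(q)+2c\|q-x^*\|^2<0$. By (2.1) and monotonicity,
$$f(x^{k+1},q)\le-\varphi(x^{k+1})+\varphi(q)+cd_{k+1}^2+c\|q-x^*\|^2 .$$
Since $\varphi$ is continuous, (3.2) yields
$$\limsup_{k\to\infty}\frac1{\lambda_k}\langle y^k-x^{k+1},q-x^{k+1}\rangle\le\varphi(q)+2c\|q-x^*\|^2<0 .$$
Hence $\liminf\|y^k-x^{k+1}\|/\lambda_k>0$. Summing (4.8) proves the claim, the initial terms being absorbed because $\sum\lambda_k=\infty$.

**Claim 2.** *Let $K=2^{1+a+\delta}$ and $e_n:=\lambda_n+\kappa(t_n/K)$. Then $d_n^2\le Ce_n$.*

Fix a large $n$ and put $t=t_n/K$. For $n/2\le k\le2n$ we have $2\le\omega_k\le W:=2^{a+\delta}K$. Let
$$D_k:=\|x^k-z(t)\|^2,\qquad\beta_k:=\frac1{\lambda_k(\omega_k-1)}\le\frac1{\lambda_k}.$$
Take $\theta=1$ in (4.4). The bracket is at most $(\omega_k-1)\langle b(t),x^{k+1}-z(t)\rangle$. Since $\omega_k$ increases, $\beta_{k+1}\le(1+\gamma\lambda_k/2)\beta_k$. Also $\lambda_k\beta_k\ge1/W$. Multiplying (4.4) by $\beta_k$, we therefore get
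$$\beta_{k+1}D_{k+1}+\frac\gamma WD_{k+1}\le\beta_kD_k+2\langle b(t),x^{k+1}-z(t)\rangle+C\lambda_n .$$
Now (4.2) with $\varepsilon=\gamma/(4W)$ gives
$$\beta_{k+1}D_{k+1}+\frac\gamma{2W}D_{k+1}+2\Delta_k\le\beta_kD_k+Ce_n\qquad(n/2\le k\le2n). \tag{4.9}$$

When (4.8) and (4.9) are added, $\Delta_k$ cancels. Thus $V_k:=d_k^2/\lambda_k+\beta_kD_k$ satisfies
$$\Big(1+\frac{\gamma\lambda_n}{2W}\Big)V_{k+1}\le V_k+Ce_n\qquad(n/2\le k<n).$$
Iterating,
$$d_n^2\le\lambda_nV_n\le\Big(1+\frac{\gamma\lambda_n}{2W}\Big)^{-\lfloor n/2\rfloor}\lambda_nV_{\lceil n/2\rceil}+Ce_n .$$
The numbers $\lambda_nV_{\lceil n/2\rceil}$ are bounded, and the factor in front of them decays faster than every power of $n$. This proves the claim.

By (4.7) and Lemma 4(vi), $ne_n\le CS_n$. So Claim 2 gives $d_n^2=O(E_n)$. It also gives $d_m^2/\lambda_m=o(me_m)$, whence
$$\sum_{m\le n}d_m^2/\lambda_m=o(S_n). \tag{4.10}$$

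**Claim 3.** *$R_n\le CS_n$.*

Use (4.9) with $n$ replaced by a large $m$, and sum over $m\le k\le l$, where $l<2m$. Claim 2 and Lemma 4(iv) give $D_m\le Ce_m$. Hence
$$2\sum_{k=m}^l\Delta_k\le D_m/\lambda_m+Cme_m\le Cme_m .$$
Add these inequalities over the dyadic blocks of $[1,n]$ and apply (4.7). The finitely many initial blocks contribute $O(1)$.

**Claim 4.** *$S_n\le CR_n$ for large $n$.*

Put $C_1=C_\gamma+2$, $K'=4C_12^{a+\delta}$ and $\theta=\gamma/(6c)\le1/3$. Fix a large $m$, and let $t=K't_m$ and $p=x^*+\theta(z(t)-x^*)$. Then $\omega_k\le1/(4C_1)\le1/8$ for $k\le2m$.

By (4.2) with $\varepsilon=\gamma$ and Lemma 4(iv),
$$\langle b(t),x^{k+1}-z(t)\rangle\le-\Delta_k+C_1\kappa(t)+2\gamma d_{k+1}^2 .$$
Next apply (2.1) to $(x^*,p,x^{k+1})$. Since $\varphi(p)\le-\theta\kappa(t)$ and $3c\|p-x^*\|^2\le3c\theta^2\kappa(t)/\gamma=\theta\kappa(t)/2$,
$$-f(p,x^{k+1})\le\Delta_k+\varphi(p)+3c\|p-x^*\|^2+2cd_{k+1}^2\le\Delta_k-\frac\theta2\kappa(t)+2cd_{k+1}^2 .$$
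So for $m\le k<2m$ the bracket in (4.4) is at most
$$(1-\theta\omega_k)\Delta_k-\frac\theta4\kappa(t)+3cd_{k+1}^2 .$$

Let $\beta_k':=1/(\lambda_k(1-\theta\omega_k))$. In this range $1\le\lambda_k\beta'_k\le2$ and $\beta'_{k+1}/\beta'_k=1+O(1/k)\le1+\gamma\lambda_k$. Multiplying (4.4) by $\beta_k'$, we find
$$\beta'_{k+1}\|x^{k+1}-p\|^2+\frac\theta2\kappa(t)\le\beta'_k\|x^k-p\|^2+2\Delta_k+C(d_{k+1}^2+\lambda_k).$$
Sum over $m\le k<2m$. The initial term satisfies
$$\beta_m'\|x^m-p\|^2\le\frac{4d_m^2}{\lambda_m}+\frac{4\kappa(t)}{\gamma\lambda_m},$$
and $1/\lambda_m=o(m)$. Thus, for large $m$,
$$\frac\theta4\,m\,\kappa(K't_m)\le\frac{4d_m^2}{\lambda_m}+\sum_{k=m}^{2m-1}\big(2\Delta_k+C(d_{k+1}^2+\lambda_k)\big). \tag{4.11}$$

Let $N$ be the largest power of two not exceeding $n$. Summing (4.8) from $N$ to $n$ gives $2R_{N-1}\le2R_n+d_N^2/\lambda_N$. Add (4.11) over the large $m<N$, and use (4.10) and Claim 1. The result is
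$$\sum_{m<N}m\,\kappa(K't_m)\le CR_n+o(S_n).$$
By Lemma 4(vi), the missing term $m=N$ is at most a constant times the term $m=N/2$. Also $\sum_{m\le n}m\lambda_m\le CR_n$ by Claim 1. Hence (4.7) gives $S_n\le CR_n+o(S_n)$, which proves the claim.

Claims 3 and 4 give $\Gamma_n\asymp E_n$. □

**Corollary 2.** *Let Assumption 4.1 and (4.6) hold, and let the constraint be active. Then $\liminf n^a\Gamma_n>0$, however large $\delta$ is. For $0<r\le a$,*
$$\Gamma_n=O(n^{-r})\iff\kappa(t)=O\big(t^{-r/(a+\delta)}\big)\ \text{ as }t\to\infty,$$
*and in that case $\|x^n-x^*\|=O(n^{-r/2})$.*

*Proof.* We have $E_n\ge\lambda_n$. Since $r\leq a<1$, the bound on $\kappa$ implies $E_n=O(n^{-r})$. Conversely, Lemma 4(vi) gives $\kappa(t)\le CE_n$ for all $t\ge t_n$. Apply Theorem 2. □

*Remark 1.* (a) An error bound is one way of estimating $\kappa$. Suppose that $\operatorname{dist}(v,\Omega)\le C\|w\|^\alpha$, with $\alpha>0$, whenever $w\in Av$ and $(v,w)$ is near $(x^*,0)$. Since $-g\in N_\Omega(x^*)$,
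$$\kappa(t)\le\|g\|\operatorname{dist}(z(t),\Omega)=O(t^{-\alpha}).$$
Under (4.6) it follows that $\|x^n-x^*\|^2=O(n^{-\min\{a,\alpha(a+\delta)\}})$.

(b) In both numerical examples of [11], $x^*=0$ and $0\in Bx^*$. They therefore fall under Theorem 2(b). By Corollary 2, convergence faster than every power of $n$ cannot occur under (4.6) when the constraint is active, since it would make $n\Gamma_n\le\|g\|\sum_k d_{k+1}$ bounded above.

## 5 Examples

*Example 1 (the proximal mapping need not be contractive).* On $\mathbb R$ let
$$f(x,y)=3x(y-x)+(y-x)^2\sin^2x .$$
This bifunction is convex in $y$ and $1$-strongly monotone. Moreover
$$f(x,z)-f(x,y)-f(y,z)\le3(x-y)(z-y)+(z-x)^2,$$
so (2.1) holds with $c=7/2$. We have $U_\lambda x=x-3\lambda x/(1+2\lambda\sin^2x)$, and $U_\lambda(k\pi+\pi/2)-U_\lambda(k\pi)\to\infty$ as $k\to\infty$. So $U_\lambda$ is not Lipschitz continuous for any $\lambda>0$. By [11, Theorem 1], $f$ does not satisfy the Lipschitz-type condition of that paper. The example also shows that (2.1) cannot be the simpler condition for contractivity asked for in [11, Section 6].

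In the remaining examples $f(x,y)=\langle x-u,y-x\rangle$ for a fixed $u$, and (4.6) holds with $\lambda_1\le1$. Then $U_\lambda y=(1-\lambda)y+\lambda u$ and $z(t)=J_tu$.

*Example 2 (exact asymptotics without an error bound).* Consider the heat semigroup on $L^2(\mathbb R)$, for which $Av=-v''$ and $\Omega=\{0\}$. No error bound holds, since $\|v''\|$ can be arbitrarily small while $\|v\|$ is fixed. Let $u\in L^1\cap L^2$ with $\int u=1$. By Plancherel's theorem and dominated convergence, with $|\hat u(0)|^2=1/(2\pi)$,
$$\|z(t)\|^2=\int\frac{|\hat u(\xi)|^2}{(1+t\xi^2)^2}d\xi\sim\frac1{4\sqrt t},\qquad\kappa(t)=\int\frac{|\hat u(\xi)|^2}{1+t\xi^2}d\xi\sim\frac1{2\sqrt t}.$$
For $a\le2/3$ and $|\delta|<a$, Corollary 1(b) gives
$$\|x^n-x^*\|\sim\tfrac12\,(2\lambda_n/s_n)^{1/4}.$$
For all parameters (4.6), Theorem 2 gives $\Gamma_n\asymp n^{-\min\{a,(a+\delta)/2\}}$.

*Example 3 (the exponent $a/2$ is attained).* On $\mathbb R^2$ let $Ax=(x_2,-x_1)+\partial h(x)$, where $h(x)=\max\{-x_1,0\}$. Let $u=(1,0)$ and $\delta>0$. Then $\Omega=\{0\}\times[0,1]$, $x^*=0$ and $z(t)=(1,t)/(1+t^2)$.

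A point $x$ of the quarter disc $Q=\{x:x_1,x_2\ge0,\ \|x\|\le1\}$ rotates counterclockwise with unit angular speed until it reaches $(0,\|x\|)$, and then stays there. The set $Q$ is convex and contains $u$, so the iterates remain in $Q$ if $x^1\in Q$.

Let $R=\|x\|$ and let $Y$ be the second coordinate of $M_sx$. The second coordinate of the orbit is always at least $x_2$, and it equals $R$ after time $2$. Hence $R-Y\le2(R-x_2)/s$. Since $R(R-x_2)\le x_1^2$,
$$Y^2\ge R^2-2R(R-Y)\ge x_2^2+(1-4/s)x_1^2 .$$
Let $Y_n$ be the second coordinate of $y^n$. We have $x_2^{n+1}=(1-\lambda_n)Y_n$ and $x_1^{n+1}\ge\lambda_n$. As soon as $s_{n+1}\ge8$,
$$\frac{Y_{n+1}^2}{\lambda_{n+1}}\ge\frac{Y_{n+1}^2}{\lambda_n}\ge(1-2\lambda_n)\frac{Y_n^2}{\lambda_n}+\frac{\lambda_n}2 .$$
Lemma 3, applied to $-Y_n^2/\lambda_n$, gives $\liminf Y_n^2/\lambda_n\ge1/4$. Since $\|x^n\|\ge Y_n$ and $\|z(t_n)\|\le2\lambda_n/s_n$,
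$$\liminf_{n\to\infty}\ \lambda_n^{-1/2}\|x^n-z(t_n)\|\ge\tfrac12 .$$
Here $E_n\asymp\lambda_n$, so the norm bound of Theorem 2(a) is attained as well.

*Example 4 (the exponent $1-a$ is needed in a uniform bound).* Let $H=\mathbb R$, $u=1$, $x^1=0$ and $a>1/2$. For a given large $n$, take $T(t)x=e^{-t/t_n}x$. The iterates stay in $[0,1]$, and $z(t_k)=1/(1+\omega_k)$ with $\omega_k=t_k/t_n$.

For $n/2\le k<n$ we have $x^{k+1}=q_kx^k+\lambda_k$, where
$$q_k=(1-\lambda_k)\frac{1-e^{-2\lambda_k\omega_k}}{2\lambda_k\omega_k}=1-\lambda_k(1+\omega_k)+O(\lambda_k^2),\qquad1-2\lambda_k\le q_k\le1-\lambda_k .$$
So $\xi_k=x^k-z(t_k)$ satisfies
$$\xi_{k+1}=q_k\xi_k+z(t_k)-z(t_{k+1})+O(\lambda_k^2)\ge q_k\xi_k+c_0/n,$$
with $c_0>0$ independent of $n$. Iterating from $\lceil n/2\rceil$ to $n$, and noting that the initial term decays faster than every power of $n$, we get $\xi_n\ge c_1/(n\lambda_n)$ with $c_1>0$ independent of $n$.

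Examples 3 and 4 show that, for every $a\in(0,1)$ and $\delta>0$, the exponent $\nu$ in the uniform estimate of Corollary 1(a) cannot be increased.

## 6 Conclusions

The algorithm of Hai and Thuy converges strongly under Assumption 4.1, with $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $s_n\to\infty$, although its proximal mapping need not be a contraction. For the power sequences (4.6), its speed on a given problem is described by the step size and the penalty path:

1. The iterates follow $z(s_n/(2\lambda_n))$ up to $O(n^{-\nu})$. In particular, a norm rate $n^{-r}$ with $r\le\nu$ holds exactly when the path has the corresponding rate.
2. When the constraint is active, the averaged gap has exactly the order $E_n$. Increasing $\delta$ cannot bring it below the order of $\lambda_n$.

Two points remain open. When $\|z(t_n)-x^*\|=O(n^{-\nu})$, our results bound the norm error but do not in general determine its order. Also, the two-sided estimate of Theorem 2 concerns the averaged gap, and we have not proved it for individual iterates.
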